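# Minimax Change Detection in Statistically Periodic Processes with a Wandering Clock: A Sharp Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest change detection is studied for independent observations whose distributions are periodic functions of a clock that does not keep exact time. The clock error is an unknown deterministic sequence whose increments have root-mean-square size at most $\varepsilon$ over long windows. The pre- and post-change periodic laws are assumed known and smooth in the phase, with a nondegenerate closest alignment. It is proved that, as the mean time to false alarm $\beta\to\infty$ and then $\varepsilon\to0$, the minimax delay under both Lorden's and Pollak's criteria is
$$\frac{\log\beta}{I_0-\kappa\,\varepsilon^{2/3}+o(\varepsilon^{2/3})}.$$
Here $I_0$ is the Kullback–Leibler information at the closest alignment, and $\kappa\ge0$ is an explicit function of five information numbers. A recursive finite-memory algorithm attains $\kappa$ to any prescribed accuracy, and the cases with $\kappa>0$ are characterized. In a degenerate case, which includes the disappearance of a band-limited waveform in Gaussian noise, the loss is shown to have order $\varepsilon^{1/2}$ instead.

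## I. Introduction

A monitoring system is often asked to report a change in the law of its data soon after it happens, without making many false reports. Quickest change detection is the theory of this trade-off [1]–[5]. Banerjee, Gurram and Whipps [6], [7] extended it to independent and periodically identically distributed (i.p.i.d.) processes. They showed in [6] that the minimax delay is $(1+o(1))\log\beta/I$, where $I$ is the Kullback–Leibler divergence averaged over a period, and that their Periodic-CUSUM attains it.

That theory requires the phase of every observation to be known. In the three applications that motivated it, this is only approximately true.

1. *Traffic counts.* The busy hours of a city move gradually relative to the time of day.
2. *Neural recordings.* The latency of a response drifts from trial to trial.
3. *Electrocardiography.* The heart rate varies, so phase errors accumulate.

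An arbitrarily slow drift can raise the worst-case delay of the Periodic-CUSUM from order $\log\beta$ to at least $\beta-1$ (Section V). We ask how much of this damage is unavoidable.

Related work is of two kinds. The first places a known law on the hidden state, as in change detection for hidden Markov models [8]. The second is robust. It covers i.i.d. data [9], i.p.i.d. data with an unknown post-change law [10], and nonstationary data [11], using least favorable laws under stochastic boundedness conditions. Our clock has no law, and its uncertainty set couples different times. When $\kappa>0$, the pair of i.p.i.d. laws at the closest alignment is not least favorable. Unknown paths also appear in the fixed-sample problem of [12], [13], where the null is pure noise and the question is the weakest detectable signal.

In this paper the clock is unknown both before and after the change. Under Assumptions 1 and 2 below, we find the coefficient of $\varepsilon^{2/3}$ in the information loss. Theorem 1 is a lower bound for all stopping rules, and Theorem 2 gives a matching algorithm. For a sinusoid appearing in Gaussian noise, the result replaces $I$ by
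$$I-(12\,I\varepsilon^2)^{1/3}+o(\varepsilon^{2/3}).$$
If the same sinusoid disappears, the number $I$ is unchanged, but the loss has the larger order $\varepsilon^{1/2}$ (Theorem 3).

Several ingredients are borrowed. The passage from a pair of mixtures to a delay bound is Lai's change-of-measure argument [5]. Our block statistic is an e-variable, and its design is guided by the duality between e-variables and closest pairs of mixtures [14]. Gaussian priors conditioned on an ellipsoid come from Pinsker [15]. The formula for $\kappa$ couples Shannon's water-filling with the reverse water-filling of rate-distortion theory [16]. The algorithm uses a penalized form of dynamic time warping [17] and a Viterbi recursion [18], and the local expansions are of Le Cam's type [19].

## II. Model and Problem Formulation

### A. Statistical Model

Let $T$ be a positive integer, and let $\{f_\varphi:\varphi\in\mathbb R\}$ be strictly positive densities with $f_{\varphi+1}=f_\varphi$.

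**Definition 1.** Independent variables $X_1,X_2,\dots$ are *i.p.i.d. with clock error* $u=(u_k)_{k\ge0}$ if $X_k$ has density $f_{k/T+u_k}$.

The case $u\equiv0$ is the smooth parametric i.p.i.d. model of [6]. We assume only that $u$ lies in
$$\mathcal U_\varepsilon=\Big\{u:\ u_0=0,\ \sum_{k=l+1}^{m}(u_k-u_{k-1})^2\le\varepsilon^2(m-l)+b\ \text{ for all }0\le l<m\Big\}.\tag{1}$$
Here $b=b(\varepsilon)$ is any finite allowance with $b\,\varepsilon^{-4/3}\to\infty$ as $\varepsilon\to0$, for example a positive constant. Thus the mean-square bound refers to windows that are long compared with $\varepsilon^{-2/3}$.

### B. Change Point Model

Let $\{g_\varphi\}$ be a second such family. With a change at time $\nu$,
$$X_k\sim\begin{cases}f_{k/T+u_k},&k<\nu,\\ g_{k/T+u_k},&k\ge\nu.\end{cases}\tag{2}$$
Both families and $T$ are known.

**Assumption 1.** The functions $\log f_\varphi(x)$ and $\log g_\varphi(x)$ are $C^3$ in $\varphi$. A function $M(x)\ge1$ bounds the absolute values of their first three derivatives and of $\log(g_\varphi(x)/f_{\varphi'}(x))$, for all $\varphi,\varphi'$, and $\int M^4\sup_\varphi g_\varphi<\infty$.

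This holds for unit-variance Gaussian data with $C^3$ means, and for Poisson data with positive $C^3$ means. Define
$$K_k(u,v)=D(g_{k/T+u}\,\|\,f_{k/T+v}),\qquad K=\frac1T\sum_{k=1}^TK_k,\qquad I_0=\min_{u,v}K(u,v).\tag{3}$$
These functions are $C^3$ by dominated convergence. The information number of [6] is $I=K(0,0)\ge I_0$.

Fix a minimizer $(u,v)$ of $K$, let $X_k\sim g_{k/T+u}$, and consider the scores $\partial_u\log g_{k/T+u}(X_k)$ and $\partial_v\log f_{k/T+v}(X_k)$. Let $A$ and $B$ be their respective variances and $R$ their covariance, each averaged over $k=1,\dots,T$. Put $H=\partial_u^2K(u,v)$ and $C=\partial_v^2K(u,v)$. Since $\partial_u\partial_vK=-R$, the Cauchy–Schwarz inequality and minimality give
$$R^2\le AB,\qquad R^2\le HC.\tag{4}$$

**Assumption 2.** We have $I_0>0$, and $(A,B,R,H,C)$ is the same at every minimizer. In addition, one of the following holds.

- (a) $C>0$, and for each minimizer $(u,v)$, the point $v$ is the only minimizer of $K(u,\cdot)$ modulo 1.
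- (b) The baseline is *flat*, meaning that $f_\varphi$ does not depend on $\varphi$. Then $B=R=C=0$.

For example, the assumption holds if $I_0>0$, $C>0$, and the minimizer is unique up to the symmetry $(u,v)\mapsto(u+1/T,v+1/T)$. It also allows a whole circle of minimizers, as in Section V.

### C. Problem Formulation

Write $\mathsf E^u_\nu$ for expectation under (2), with $\nu=\infty$ meaning no change. The delays of Pollak [3] and Lorden [2], for the worst clock, are
$$\begin{aligned}\mathsf D_P(\tau)&=\sup_{u\in\mathcal U_\varepsilon}\sup_{\nu\ge1}\mathsf E_\nu^u[\tau-\nu\mid\tau\ge\nu],\\ \mathsf D_L(\tau)&=\sup_{u\in\mathcal U_\varepsilon}\sup_{\nu\ge1}\operatorname{ess\,sup}\mathsf E^u_\nu[(\tau-\nu)^+\mid X_1,\dots,X_{\nu-1}].\end{aligned}\tag{5}$$
They are to be minimized over stopping times $\tau$ with
$$\inf_{u\in\mathcal U_\varepsilon}\mathsf E^u_\infty[\tau]\ge\beta.\tag{6}$$
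With infima taken over (6), set
$$I^-(\varepsilon)=\liminf_{\beta\to\infty}\frac{\log\beta}{\inf_\tau\mathsf D_L(\tau)},\qquad I^+(\varepsilon)=\limsup_{\beta\to\infty}\frac{\log\beta}{\inf_\tau\mathsf D_P(\tau)}.\tag{7}$$
Since $\mathsf D_P\le\mathsf D_L$, we have $I^-\le I^+$.

## III. Change Detection with a Wandering Clock

Assumptions 1 and 2 are in force throughout this section. All proofs are in the appendix.

For $p,q,\omega>0$ and $x\ge0$, put
$$\rho=C+q\omega^2,\qquad z=\max\{1,\ (B+R^2x)/\rho\},\tag{8}$$
$$\Gamma(\omega)=\max_{x\ge0}\big\{\log(1+Ax)+(z-1-\log z)-(H+p\omega^2)x\big\}.\tag{9}$$
Define
$$\Psi(p,q)=\frac1{2\pi}\int_0^\infty\Gamma(\omega)\,d\omega,\qquad \kappa=\inf_{p,q>0}\Big\{\Psi(p,q)+\frac{p+q}2\Big\}=\frac32\Big(\inf_{p+q=1}\Psi(p,q)\Big)^{2/3}.\tag{10}$$
The last equality follows from $\Psi(tp,tq)=t^{-1/2}\Psi(p,q)$.

In (9), $x$ is the spectrum of the post-change clock error. The first term is the information spent on learning that error. The second is what the no-change hypothesis gains by fitting its own clock to the data. The numbers $p$ and $q$ are Lagrange multipliers for (1) under the two hypotheses.

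**Lemma 1.** *The maximum in (9) is attained at a unique $x(\omega)$, and $\Psi$ is finite. Moreover, $\kappa>0$ if and only if $A>H$ or $B>C$.*

We now describe the algorithm. Its design parameters are $p,q>0$, $L\ge1$, an integer $J$ and a cap $\Lambda$. It processes blocks of length $n=T\lfloor L\varepsilon^{-2/3}/T\rfloor$.

For $v\in\mathbb R^n$, write $F_v=\prod_{k=1}^nf_{k/T+v_k}(X_k)$, and define $G_v$ in the same way from $g$. A real number stands for the corresponding constant path. The roughness of a path and the penalized warping score of the baseline are
$$\mathcal E(v)=\Big(\frac nL\Big)^2\sum_{k=2}^n(v_k-v_{k-1})^2,\qquad \bar F=\sup_{v\in\mathbb R^n}F_v\,e^{-q\mathcal E(v)/2}.\tag{11}$$

Let $N=\lceil\sqrt n\rceil$, and let $a$ range over the multiples of $1/N$ modulo 1. Let $a^*$ be a minimizer of $K(a,\cdot)$. Call $a$ *critical* if $K(a,a^*)\le I_0+n^{-1/4}$.

Let $\sigma^g_k$ be the score $\partial\log g_{k/T+a}(X_k)$. Let $\sigma^f_k$ be the score $\partial\log f_{k/T+a^*}(X_k)$ minus its mean under $G_a$. With the orthonormal cosine vectors
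$$e_0(k)=n^{-1/2},\qquad e_j(k)=\sqrt{2/n}\,\cos\big(\pi j(k-\tfrac12)/n\big),\quad 1\le j<n,$$
put $Y_j=\langle e_j,\sigma^g\rangle$ and $Z_j=\langle e_j,\sigma^f\rangle$. Let $x_j,\rho_j,z_j$ be the values of $x(\omega),\rho,z$ at $\omega_j=\pi j/L$, and set
$$\psi_a=\frac12\sum_{j=1}^J\Big[\frac{x_jY_j^2}{1+Ax_j}+\frac{Z_j^2}{\rho_jz_j}+\log\frac{z_j}{1+Ax_j}\Big].\tag{12}$$

A coarser mixture handles blocks in which the clock is unusually rough. Divide the block into $J$ intervals of length at most $2n/J$. For $i\in\mathbb Z^J$, let $s(i)$ be the path equal to $i_l/N$ on interval $l$. Let $w(m)=1/(4+4m^2)$, so that $\sum_{m\in\mathbb Z}w(m)<1$. The block statistic is
$$S_a=\frac{\bar G_a+\mathbf 1\{a\text{ critical}\}\,G_a\,e^{\min(\psi_a,\Lambda)}}{3\bar F},\qquad \bar G_a=\sum_{i\in\mathbb Z^J}w(i_1)\cdots w(i_J)\,G_{a+s(i)}.\tag{13}$$

Let $S_a^{(r)}$ be its value on block $r$. Starting from $W_0\equiv-\infty$, compute
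$$W_r(a)=\log S_a^{(r)}-\frac{qL}2+\max\Big\{-\log N,\ \max_{i\in\mathbb Z}\big[W_{r-1}(a-i/N)+\log w(i)\big]\Big\},\tag{14}$$
and stop at
$$\tau^*=n\cdot\inf\Big\{r:\ \max_aW_r(a)\ge\log\beta+\tfrac12qb\,\varepsilon^{-4/3}\Big\}.\tag{15}$$
We call this rule the *Tracking-CUSUM*. Only $|i|\le N/2$ matters in (14), and the memory consists of $N$ numbers and the current block.

The next lemma contains the main estimate. It holds for all clock paths, however rough.

**Lemma 2.** *There is a constant $c_0$, depending only on the model, with the following property. Fix $p,q>0$ and $L\ge1$. If $J$ and then $\Lambda$ are chosen large enough, then for all small $\varepsilon$ and every grid point $a$,*
$$\int F_v\,S_a\le e^{q\mathcal E(v)/2}\quad\text{for every }v\in\mathbb R^n,\tag{16}$$
*and, for every $u\in\mathbb R^n$ whose average $\bar u$ is within $1/N$ of $a$ modulo 1,*
$$\int G_u\log S_a\ \ge\ nI_0-L\Psi(p,q)-\frac p2\,\mathcal E(u)-c_0.\tag{17}$$

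We first state the bound that no stopping rule can beat.

**Theorem 1.** *For every $\delta>0$ and all sufficiently small $\varepsilon>0$, uniformly over stopping times satisfying (6),*
$$\mathsf D_L(\tau)\ge\mathsf D_P(\tau)\ge\frac{(1+o(1))\log\beta}{I_0-(\kappa-\delta)\varepsilon^{2/3}}\qquad\text{as }\beta\to\infty.\tag{18}$$

The Tracking-CUSUM matches it.

**Theorem 2.** *For every $\delta>0$ there are $p,q,L,J,\Lambda$, independent of $\varepsilon$ and $\beta$, such that for all sufficiently small $\varepsilon>0$ the rule $\tau^*$ satisfies (6), and*
$$\mathsf D_P(\tau^*)\le\mathsf D_L(\tau^*)\le\frac{(1+o(1))\log\beta}{I_0-(\kappa+\delta)\varepsilon^{2/3}}\qquad\text{as }\beta\to\infty.\tag{19}$$

**Corollary 1.** *As $\varepsilon\to0$,*
$$I^\pm(\varepsilon)=I_0-\kappa\,\varepsilon^{2/3}+o(\varepsilon^{2/3}).\tag{20}$$
*If the constraint in (1) is replaced by $|u_k-u_{k-1}|\le\varepsilon$ for all $k$, then $I_0-I^\pm(\varepsilon)$ has exact order $\varepsilon^{2/3}$ when $\kappa>0$, and is $o(\varepsilon^{2/3})$ when $\kappa=0$.*

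## IV. Change Detection When the Periodic Pattern Disappears

The condition $C>0$ in Assumption 2(a) cannot be dropped. If the post-change data favor no alignment of the baseline, the no-change hypothesis can move its clock around the whole cycle to fit the noise, and the exponent changes.

**Theorem 3.** *Suppose that Assumption 1 holds, $g_\varphi$ does not depend on $\varphi$, $K\equiv I_0>0$, and $B>0$ at some point. Then there are constants $0<c_-<c_+$ such that, for all small $\varepsilon$,*
$$I_0-c_+\sqrt\varepsilon\le I^-(\varepsilon)\le I^+(\varepsilon)\le I_0-c_-\sqrt\varepsilon.$$

## V. Examples

Let $\theta$ be a trigonometric polynomial of degree less than $T/2$ with least period 1. Consider the amplitude change
$$f_\varphi=\mathcal N(\alpha_0\theta(\varphi),1),\qquad g_\varphi=\mathcal N(\alpha_1\theta(\varphi),1),$$
where $\alpha_0\ne\alpha_1$ are nonnegative. The period averages in Section II then equal integrals over $[0,1]$. With $L^2[0,1]$ norms,
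$$I_0=I=\tfrac12(\alpha_1-\alpha_0)^2\|\theta\|^2,\quad A=\alpha_1^2\|\theta'\|^2,\quad B=\alpha_0^2\|\theta'\|^2,\quad R=H=C=\alpha_0\alpha_1\|\theta'\|^2.$$
Assumption 2 holds if $\alpha_1>0$. Define $\vartheta\in(0,\pi/2]$ by $\cos^2\vartheta=\min(\alpha_0,\alpha_1)/\max(\alpha_0,\alpha_1)$.

*Increase in amplitude.* If $\alpha_1>\alpha_0\ge0$, the optimality conditions (25) hold with $z=1$ and $1+Ax=\max\{1,A/(H+p\omega^2)\}$. Integration gives
$$\kappa=\frac32\Big[\frac{\sqrt A}{\pi}\Big(\sin\vartheta-\vartheta\cos\vartheta-\frac{\sin^3\vartheta}3\Big)\Big]^{2/3}.\tag{21}$$

*Decrease in amplitude.* If $\alpha_0>\alpha_1>0$, they hold with $x=0$, and
$$\kappa=\frac32\Big[\frac{\sqrt B}{2\pi}\Big(\frac{\vartheta}{\cos\vartheta}+2\vartheta\cos\vartheta-3\sin\vartheta\Big)\Big]^{2/3}.\tag{22}$$
This diverges as $\alpha_1\to0$. At $\alpha_1=0$, Theorem 3 applies.

*Appearance of a sinusoid.* For $\alpha_0=0$, $\theta(\varphi)=\sin2\pi\varphi$ and $T\ge3$, we have $A=8\pi^2I$. Hence
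$$I^\pm(\varepsilon)=I-(12\,I\varepsilon^2)^{1/3}+o(\varepsilon^{2/3}).\tag{23}$$

In this last example the Periodic-CUSUM with threshold $\log\beta$ fails for every $\varepsilon>0$. Let the clock error drift to $1/2$ and stay there, and let the change occur at a later time $\nu\equiv1\pmod T$. With positive probability there has been no alarm and the statistic is nonpositive at time $\nu-1$. The signal is now in antiphase, so each later increment is stochastically smaller than it would be without a change. The Lorden delay is therefore at least $\beta-1$.

## VI. Conclusions

For smooth periodic models with a nondegenerate closest alignment, an unknown clock with root-mean-square rate error $\varepsilon$ reduces the information rate to $I_0-\kappa\varepsilon^{2/3}+o(\varepsilon^{2/3})$. The Tracking-CUSUM attains the constant $\kappa$ to any prescribed accuracy.

The results take $\beta\to\infty$ before $\varepsilon\to0$. The range of admissible $\varepsilon$ comes from a compactness argument and is not explicit. We have not determined the order of the loss when $\kappa=0$, the constant in Theorem 3, or the constant under a peak constraint on the increments.

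## Appendix

Constants denoted by $c$ depend only on the model. Constants denoted by $c'$ may also depend on $p,q,L,J$. Both may change from line to line. Vector norms are Euclidean, and $d$ is distance modulo 1.

For a flat baseline, $\bar F=F_v$ for all $v$, $Z_j=0$ and $z=1$. In that case every term below with denominator $C$ or $\rho_0=C$ is read as zero.

### Proof of Lemma 1

Write $\Sigma=B+R^2x$, $y=(z-1)/\rho$ and $\gamma=y/z=1/\rho-1/(\rho z)$. From (8) and (4),
$$1+\gamma\Sigma=z,\qquad\Sigma\le\rho z,\qquad\gamma R^2\le R^2/\rho\le H.\tag{24}$$
The expression maximized in (9) is $C^1$ in $x$, with derivative
$$Q(x)=\frac A{1+Ax}+\gamma R^2-H-p\omega^2\le\frac A{1+Ax}-p\omega^2.$$
Where $\Sigma<\rho$ we have $\gamma=0$. Where $\Sigma>\rho$ we have $Q'=R^4/\Sigma^2-A^2/(1+Ax)^2\le0$, because $R^2\le AB$. So $Q$ is nonincreasing and eventually negative.

If $Q$ is constant on an interval, then either $A=0$, or $\Sigma\ge\rho$ and $A/(1+Ax)=R^2/\Sigma$ there. In both cases $Q\le-p\omega^2$ on that interval. Thus the maximizer is unique, is continuous in $(\omega,p,q)$, and is characterized by
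$$Q(x)\le0,\qquad xQ(x)=0.\tag{25}$$

From now on $x,y,z,\gamma,\Sigma$ denote values at the maximizer. By (25), $\omega^2x\le1/p$. If $p\omega^2\ge A$ and $q\omega^2\ge B$, then $x=y=\Gamma=0$. Also, by (24),
$$0\le\Gamma\le\log\big(1+A/(p\omega^2)\big)+B/C,\qquad \omega^2y\le(B\omega^2+R^2/p)/C^2.$$
So $\Psi$ is finite. The envelope theorem gives $\partial_p\Gamma=-\omega^2x$ and $\partial_q\Gamma=-\omega^2y$. By dominated convergence,
$$-2\,\partial_p\Psi=P_x:=\frac1\pi\int_0^\infty\omega^2x\,d\omega,\qquad-2\,\partial_q\Psi=P_y:=\frac1\pi\int_0^\infty\omega^2y\,d\omega.\tag{26}$$

If $A\le H$ and $B\le C$, then $Q(0)<0$ and $\Gamma\equiv0$, so $\kappa=0$. If $A>H$ or $B>C$, then $\Gamma>0$ for small $\omega$. Since $\Gamma$ is nonincreasing in each of $\omega,p,q$, we get $\kappa\ge\frac32\Psi(1,1)^{2/3}>0$. ∎

### Local expansions

For $u\in\mathbb R^n$ let $V(u)=\sum_{k=2}^n|u_k-u_{k-1}|$, so that $V(u)\le L\sqrt{\mathcal E(u)/n}$. The cosine vectors diagonalize the roughness:
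$$\mathcal E(u)=\sum_j\omega_{j,n}^2\langle e_j,u\rangle^2,\qquad \omega_{j,n}=\frac{2n}L\sin\frac{\pi j}{2n}\ge\frac{2j}L,\qquad\omega_{j,n}\to\omega_j.$$

Let $m_k(\cdot)$ be bounded Lipschitz functions, $T$-periodic in $k$, with period average $\bar m$. Freezing the argument within each complete period gives
$$\Big|\sum_{k\le l}(m_k-\bar m)(u_k)\Big|\le c\,\big(V(u)+\mathbf 1\{T\nmid l\}\big),\qquad l\le n.\tag{27}$$
The same holds for functions of a pair of paths.

Call a sequence of vectors $t\in\mathbb R^n$ *local* if $\|t\|^2+\mathcal E(t)$ stays bounded as $n\to\infty$. Then $\max_k|t_k|+V(t)=O(n^{-1/2})$. For local $t,t'$ and arbitrary numbers $r_k$, summation by parts gives
$$\Big|\sum_kt_kt_k'r_k\Big|\le O(n^{-1})\max_l\Big|\sum_{k\le l}r_k\Big|.\tag{28}$$

**Lemma 3.** *Let $n\to\infty$ through multiples of $T$, and let $(a,a^*)$ converge to a minimizer of $K$, with $\partial_vK(a,a^*)=0$. Let $u=a+h$ with $h$ local. The following hold under $G_u$.*

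*(a) Uniformly over $t$ with $\|t\|^2+\mathcal E(t)$ below any fixed bound,*
$$\log(F_{a^*+t}/F_{a^*})=\langle t,\sigma^f\rangle-\tfrac12C\|t\|^2+o_P(1).$$

*(b) Let $t^j$ be finitely many orthonormal local vectors with $\langle t^j,h\rangle\to\hat h_j$. The pairs $(\langle t^j,\sigma^g\rangle,\langle t^j,\sigma^f\rangle)$ converge jointly, in law and in their first two moments, to independent Gaussian pairs with means $(A\hat h_j,R\hat h_j)$ and covariance matrix $\left(\begin{smallmatrix}A&R\\R&B\end{smallmatrix}\right)$.*

*(c) $D(G_u\|G_a)=\frac12A\|h\|^2+o(1)$ and $D(G_u\|F_{a^*})=\sum_kK(u_k,a^*)+o(1)$.*

*Proof.* For (a), expand each log density to second order. The total remainder is at most $O(n^{-3/2})\sum_kM(X_k)=o_P(1)$. The centering constants in $\sigma^f$ are periodic with average $-\partial_vK(a,a^*)=0$, so they contribute $O(V(t))=o(1)$.

The second derivatives have means $-\partial_v^2K_k(u_k,a^*)$ and bounded variances. By (27) and Kolmogorov's inequality, their $l$-th partial sum is $-lC+o_P(n)$, uniformly in $l$. Now (28) gives (a).

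For (b), let $A_k,R_k$ be the variance of $\sigma_k^g$ and its covariance with $\sigma_k^f$ under $G_a$. Under $G_u$ the two scores have means $A_kh_k+O(h_k^2)$ and $R_kh_k+O(h_k^2)$. Their covariance matrix differs from that under $G_a$ by $o(1)$, uniformly in $k$. By (28), the periodic coefficients may be replaced by their averages. This gives the moments, and Lyapunov's central limit theorem gives the limit law.

For (c), the $k$-th term of the first divergence is $\frac12A_kh_k^2+O(|h_k|^3)$, and (28) applies. The second statement follows from (27). ∎

### Proof of Lemma 2

Shift $u$ by an integer so that $|\bar u-a|\le1/N$. Then
$$\sqrt n\,\max_k|u_k-a|\le1+L\sqrt{\mathcal E(u)}.$$
In Steps 1–3, expectations are under $G_u$.

**Step 1: global control of the warping score.** Put
$$\xi_k(v)=\log\frac{f_{k/T+v}(X_k)}{g_{k/T+u_k}(X_k)}+K(u_k,v),\qquad\Phi_l=\sum_{k\le l}\xi_k,\qquad\zeta=n^{-1/2}\max_l\sup_v|\Phi_l'(v)|.$$
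By (27), $|\mathsf E\Phi_n(v)|\le cV(u)$ and $|\mathsf E\Phi_l'(v)|\le c(1+V(u))$.

The centered part of $\Phi_l'$ is the derivative of a periodic function, so it vanishes somewhere. Its supremum is therefore at most $\int_0^1|\Phi_l''-\mathsf E\Phi_l''|\,dv$. Doob's and Minkowski's inequalities now give
$$(\mathsf E\zeta^4)^{1/4}\le c\,(1+V(u)/\sqrt n).$$

For any path $v$ we have $\sum_k\xi_k(v_k)=\Phi_n(v_n)-\sum_{k<n}[\Phi_k(v_{k+1})-\Phi_k(v_k)]$. Hence
$$\log\frac{F_v}{G_u}\le\Phi_n(a^*)-\sum_kK(u_k,v_k)+\sqrt n\,\zeta\Big(\min_kd(v_k,a^*)+2V(v)\Big).\tag{29}$$
This uses only Assumption 1, and $a^*$ may be replaced by any real number.

Suppose now that Assumption 2(a) holds. There is $c_1>0$ such that, whenever $K(a,a^*)$ is close enough to $I_0$,
$$K(a,v)-K(a,a^*)\ge c_1\,d(v,a^*)^2\quad\text{for all }v.\tag{30}$$
Otherwise, take a convergent sequence along which $K(a,a^*)\to I_0$ and the ratio of the left side to $d(v,a^*)^2$ tends to zero. Uniqueness forces $d(v,a^*)\to0$. Taylor's theorem then makes the ratio tend to $C/2$, a contradiction. After decreasing $c_1$, we also have $K(a,v)-I_0\ge c_1d(v,a^*)^2$ for all $a$ and $v$.

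Let $\Xi(v)=\sum_k(K(u_k,v_k)-I_0)$ and $\Xi_0=\min_v\Xi(v)\ge0$. A nonnegative function $\phi$ on $\mathbb R$ with $|\phi''|\le c$ satisfies $\phi'^2\le2c\phi$, and so $\phi(a)\le2\phi(u)+c(a-u)^2$. Apply this to $\phi=K(\cdot,v_k)-I_0$, at an index $k$ whose term in $\Xi(v)$ is at most $\Xi(v)/n$. It gives
$$\sqrt n\,\min_kd(v_k,a^*)\le c\big(\sqrt{\Xi(v)}+1+L\sqrt{\mathcal E(u)}\big).$$
Insert this in (29) and subtract $q\mathcal E(v)/2$. Use $c\zeta\sqrt\Xi\le\Xi/2+c'\zeta^2$ and $2L\zeta\sqrt{\mathcal E(v)}\le q\mathcal E(v)/2+c'\zeta^2$. Taking the supremum over $v$ and then expectations, we get
$$\mathsf E\log\frac{G_u}{\bar F}\ge nI_0+\frac{\Xi_0}2-c'\Big(1+\sqrt{\mathcal E(u)}+\frac{\mathcal E(u)}n\Big).\tag{31}$$
For a flat baseline, (31) follows directly from (27).

Finally, put
$$\ell(v)=\log(F_v/F_{a^*})-\tfrac q2\mathcal E(v),\qquad\Delta(v)^2=\sum_kd(v_k,a^*)^2.$$
Then $\log(\bar F/F_{a^*})=\sup\ell\ge0$, and $\sup\ell=0$ for a flat baseline. In case (a), for critical $a$ and large $n$, combine (29), (30) and the boundedness of $\partial_u\partial_vK$ to obtain
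$$\ell(v)\le-c_1\Delta(v)^2-\tfrac q2\mathcal E(v)+(\zeta+c\|u-a\|)\Delta(v)+2L\zeta\sqrt{\mathcal E(v)}.\tag{32}$$

**Step 2: inequality (17) for rough paths and noncritical points.** Let $i_l$ be the integer nearest to $N(u_k-a)$, where $k$ is the first point of interval $l$. Then $|i_l|\le2+2L\sqrt{\mathcal E(u)}$, and by Cauchy–Schwarz
$$\|u-a-s(i)\|^2\le\tfrac12+8L^2\mathcal E(u)/J^2.$$
Keep only this term of $\bar G_a$, and use $D(g_\varphi\|g_{\varphi'})\le c(\varphi-\varphi')^2$. With (31), this gives
$$\mathsf E\log S_a\ge nI_0+\frac{\Xi_0}2-c'\big(1+\sqrt{\mathcal E(u)}\big)-\Big(\frac{8cL^2}{J^2}+\frac{c'}n\Big)\mathcal E(u).\tag{33}$$
Choose $J$ so large that
$$8cL^2/J^2\le p/8,\qquad p\omega_J^2\ge A,\qquad\sum_{j>J}B/\rho_j\le2.$$
There is then a number $\mathcal E_{\max}$, independent of $n$ and $\Lambda$, such that (33) implies (17) whenever $n$ is large and $\mathcal E(u)\ge\mathcal E_{\max}$.

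If $\mathcal E(u)\le\mathcal E_{\max}$ and $a$ is not critical, then $\Xi_0\ge n^{3/4}-O(\sqrt n)$, because $\min_vK(\cdot,v)$ is Lipschitz. So (33) implies (17) for large $n$ in this case too.

**Step 3: inequality (17) for critical $a$ and $\mathcal E(u)\le\mathcal E_{\max}$.** Let $\psi$ be (12) evaluated at the limiting Gaussian pairs of Lemma 3(b). Its second moment is bounded on the set $\sum_{j=1}^J\omega_j^2\hat h_j^2\le\mathcal E_{\max}$. Choose $\Lambda$ so that $\mathsf E(\psi-\Lambda)^+\le1$ on that set. Put
$$c_0=5+\tfrac12\big(A+(B+R^2)/C\big).$$

Suppose that (17) fails along a sequence $n\to\infty$. The vectors $h=u-a$ are local. Pass to a subsequence on which $(a,a^*)$ converges to a minimizer and $\langle e_j,h\rangle\to\hat h_j$ for each $j$. Then $|\hat h_0|\le1$ and $\liminf\mathcal E(u)\ge\sum_j\omega_j^2\hat h_j^2$. Also $\|h\|^2\to\sum_j\hat h_j^2$, since the roughness bound controls the tails.

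Expanding $K(\cdot,a^*)$ about $\bar u$ in Lemma 3(c), and using $K(\bar u,a^*)\ge I_0$, gives
$$\mathsf E\log\frac{G_a}{F_{a^*}}\ge nI_0+\frac H2\sum_{j\ge1}\hat h_j^2-\frac A2\sum_{j\ge0}\hat h_j^2+o(1).$$

By (32), $\sup\ell=O(1+\zeta^2)$, so $\sup\ell$ is uniformly integrable. Also by (32), with probability arbitrarily close to one the supremum may be restricted to paths with $\Delta(v)^2+\mathcal E(v)$ bounded. After an integer shift, such a path is $a^*+t$ with $t$ local. Lemma 3(a) and maximization in each cosine coordinate give
$$\sup\ell\le\frac12\sum_{j=0}^{n-1}\frac{Z_j^2}{C+q\omega_{j,n}^2}+o_P(1).$$

The moments $\mathsf EZ_j^2$ are bounded uniformly in $j$ and $n$, because the scores have bounded variances and $\|\mathsf E\sigma^f\|\le c\|h\|$. Uniform integrability, dominated convergence in $j$ and Lemma 3(b) therefore give
$$\limsup\mathsf E\sup\ell\le\frac12\sum_{j\ge0}\frac{B+R^2\hat h_j^2}{\rho_j}.$$
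Keeping only the second term in the numerator of (13), we conclude that
$$\begin{aligned}\liminf\Big[\mathsf E\log(3S_a)-nI_0+\frac p2\mathcal E(u)\Big]\ge{}&\frac12\sum_{j\ge1}\Big[(H-A+p\omega_j^2)\hat h_j^2-\frac{B+R^2\hat h_j^2}{\rho_j}\Big]\\&+\mathsf E\psi-1-(c_0-5).\end{aligned}\tag{34}$$

For $j>J$, the coefficient of $\hat h_j^2$ is nonnegative by (24) and the choice of $J$. These terms contribute at least $-1$ in total.

For $1\le j\le J$, add the $j$-th term of $\mathsf E\psi$ and drop the subscript. Twice the contribution is
$$(H-A+p\omega^2)\hat h^2+\frac{x(A+A^2\hat h^2)}{1+Ax}-\gamma(B+R^2\hat h^2)+\log\frac z{1+Ax}.$$
By $xQ(x)=0$ and $\gamma\Sigma=z-1$, this equals $-Q(x)\hat h^2-\Gamma(\omega)$. By (25) it is at least $-\Gamma(\omega)$, whatever the value of $\hat h$.

Since $\Gamma$ is nonincreasing, $\frac12\sum_{j\ge1}\Gamma(\omega_j)\le L\Psi$. So the right side of (34) is at least $-L\Psi-c_0+3$. As $\log3<3$, this contradicts the failure of (17).

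**Step 4: inequality (16).** Since $F_ve^{-q\mathcal E(v)/2}\le\bar F$ and $\int\bar G_a\le1$, the first term of (13) contributes at most $1/3$ to $e^{-q\mathcal E(v)/2}\int F_vS_a$. It suffices to prove that
$$\limsup\ \mathsf E_{G_a}\exp\{\ell(v)-\sup\ell+\min(\psi_a,\Lambda)\}\le1\tag{35}$$
along every sequence of critical points $a$ and paths $v$. The integrand is at most $e^\Lambda$. We may assume that $(a,a^*)$ converges to a minimizer.

Consider case (a). If $\Delta(v)^2+\mathcal E(v)\to\infty$, then (32) with $u=a$ shows that the integrand tends to zero in probability.

Otherwise, pass to a subsequence on which, after an integer shift, $v=a^*+t$ with $t$ local and $\langle e_j,t\rangle\to\hat t_j$ for $j\le J$. Compare $v$ with the path whose coefficients $1,\dots,J$ are replaced by the tight variables $Z_j/\rho_j$. Lemma 3(a) gives
$$\ell(v)-\sup\ell\le-\frac12\sum_{j=1}^J\rho_j(\hat t_j-Z_j/\rho_j)^2+o_P(1).$$
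For a flat baseline this holds trivially with $\hat t_j=0$.

Pass to the Gaussian limit in Lemma 3(b) with $h=0$, and then remove the cap. The left side of (35) is at most a product of $J$ factors of the form
$$\mathsf E\Big[\frac{e^{xY^2/(2+2Ax)}}{\sqrt{1+Ax}}\cdot\sqrt z\,e^{\hat tZ-\rho\hat t^2/2-\gamma Z^2/2}\Big].$$
The first fraction is the average of $e^{sY-As^2/2}$ over $s\sim\mathcal N(0,x)$. It is a likelihood ratio under which $Z\sim\mathcal N(0,\Sigma)$. The factor therefore equals
$$\sqrt{\frac z{1+\gamma\Sigma}}\ \exp\Big\{\frac{\hat t^2}2\Big(\frac\Sigma{1+\gamma\Sigma}-\rho\Big)\Big\},$$
which is at most 1 by (24). ∎

### Proof of Theorem 1

We first reduce the sequential problem to one block. Fix $u^\circ,v^\circ\in[0,1)$ and a multiple $n$ of $T$. Let $\mu$ be a law on paths $(u_0,\dots,u_n)$ that start and end at $u^\circ$, and let $\lambda$ be such a law for $v^\circ$. Write $G_\mu=\int G_u\,d\mu$ and $F_\lambda=\int F_v\,d\lambda$.

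Consider clocks that move from $0$ to $v^\circ$ during $r_0=\lceil1/(n\varepsilon)\rceil$ blocks, in steps of size at most $\varepsilon$, and then follow paths from the support of $\lambda$. Include also the clocks that, from some later block boundary, move to $u^\circ$ in the same way and then follow paths from the support of $\mu$.

**Lemma 4.** *Under Assumption 1, if all these clocks are admissible, then $I^+(\varepsilon)\le D(G_\mu\|F_\lambda)/n$.*

*Proof.* Fix $D'>D(G_\mu\|F_\lambda)$ and $\eta\in(0,1)$, and let $m=\lfloor(1-\eta)\log\beta/D'\rfloor$. Let $\mathsf P_\infty$ be the no-change law when the $\lambda$-paths are drawn independently. By (6), $\mathsf E_\infty\tau\ge\beta$.

For large $\beta$ there is $i\ge r_0$ with $\mathsf P_\infty(\tau>in)>0$ and
$$\mathsf P_\infty(\tau\le(i+m)n\mid\tau>in)\le2mn/\beta.$$
Otherwise a geometric series would give $\mathsf E_\infty\tau\le r_0n+\beta/2<\beta$.

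Let $\mathsf P_\nu$ be the law with a change at $\nu=in+1$, after which the clock moves to $u^\circ$ and follows independent $\mu$-paths. The data before $\nu$ have the same law under both measures, and under each they are independent of the later data.

Let $\mathcal L_m$ be the log likelihood ratio of the $m$ blocks starting at $\nu$. Its law under $\mathsf P_\nu$ does not depend on $i$, and $\mathcal L_m/m\to D(G_\mu\|F_\lambda)$ by the law of large numbers. Hence
$$\mathsf P_\nu(\tau\le(i+m)n\mid\tau\ge\nu)\le e^{mD'}\,\frac{2mn}\beta+\mathsf P_\nu(\mathcal L_m>mD')\to0.$$
So $\mathsf E_\nu[\tau-\nu\mid\tau\ge\nu]\ge(1-o(1))mn$, uniformly in $\tau$. This expectation is a weighted average of the conditional delays of admissible clocks, and is thus at most $\mathsf D_P(\tau)$. Let $\eta\downarrow0$ and $D'\downarrow D(G_\mu\|F_\lambda)$. ∎

**Step 1: the priors.** Let $(u^\circ,v^\circ)$ minimize $K$, and fix $\delta_1\in(0,1)$. Let $(p,q)$ minimize $\Psi+(1-\delta_1)(p+q)/2$ over $p,q\ge\delta_1$. By (26), $P_x\le1-\delta_1$, with equality unless $p=\delta_1$. The same holds for $P_y$ and $q$. Therefore
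$$\frac1{2\pi}\int_0^\infty(\Gamma+p\omega^2x+q\omega^2y)\,d\omega=\Psi+\frac{pP_x+qP_y}2\ge(1-\delta_1)\kappa-\delta_1.\tag{36}$$

Choose $0<\omega_-<\omega_+$ so that restricting the integral to $[\omega_-,\omega_+]$ loses at most $\delta_1$. Below, $j$ runs over the indices with $\omega_j\in[\omega_-,\omega_+]$. Let $\mu'=\bigotimes_j\mathcal N(0,x_j)$ and $\lambda'=\bigotimes_j\mathcal N(0,y_j)$. Let $\mu$ and $\lambda$ be these laws conditioned on the compact set
$$\mathcal B=\Big\{t:\ \sum_j\omega_j^2t_j^2\le(1-\delta_1/2)L\Big\}.$$
There are $O(L)$ coordinates, with bounded variances. By Riemann sums and Chebyshev's inequality, $\mu'(\mathcal B)\to1$ and $\lambda'(\mathcal B)\to1$ as $L\to\infty$.

Take $n=T\lfloor L\varepsilon^{-2/3}/T\rfloor$. Associate with $\hat h\sim\mu$ the path
$$u_k=u^\circ+\sum_j\hat h_j\sqrt{2/n}\,\sin(\pi jk/n),\qquad0\le k\le n,$$
and do the same for $\lambda$ around $v^\circ$. The sine vectors are orthonormal and local. For small $\varepsilon$, each such path has
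$$\sum_{k=1}^n(u_k-u_{k-1})^2=\sum_j4\sin^2\Big(\frac{\pi j}{2n}\Big)\hat h_j^2\le\frac{(1-\delta_1/2)L^3}{n^2}\le\varepsilon^2n.$$
A window meets at most two incomplete blocks, and $2n\varepsilon^2\le2L\varepsilon^{4/3}\le b$ for small $\varepsilon$. So the clocks of Lemma 4 lie in $\mathcal U_\varepsilon$.

**Step 2: the limit $\varepsilon\to0$ with $L$ fixed.** Writing $\mathsf I$ for mutual information,
$$D(G_\mu\|F_\lambda)=\int D(G_u\|F_{v^\circ})\,d\mu-\mathsf I(\hat h;X_1,\dots,X_n)-\mathsf E\log\frac{F_\lambda}{F_{v^\circ}}.$$
By Lemma 3(c) and Taylor's theorem, the first term is $nI_0+\frac12H\,\mathsf E\|\hat h\|^2+o(1)$.

Let $(Y,Z)$ be the Gaussian limit in Lemma 3(b) for the sine vectors, given $\hat h$. By data processing and the lower semicontinuity of divergence under weak convergence, the mutual information has lower limit at least $\mathsf I(\hat h;Y)$.

By Lemma 3(a,b), $\log(F_\lambda/F_{v^\circ})$ converges in law to
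$$U(Z)=\log\int e^{\langle t,Z\rangle-C\|t\|^2/2}\,\lambda(dt).$$
By Jensen's inequality it is bounded below by $\int\log(F_v/F_{v^\circ})\,d\lambda$. This lower bound is bounded in $L^2$: given $u$, each $\log(F_v/F_{v^\circ})$ has bounded variance, and it has bounded mean by (27) and Taylor's theorem. Fatou's lemma now gives
$$\limsup_{\varepsilon\to0}\big[D(G_\mu\|F_\lambda)-nI_0\big]\le\frac H2\mathsf E\|\hat h\|^2-\mathsf I(\hat h;Y)-\mathsf EU(Z).\tag{37}$$

**Step 3: the limit $L\to\infty$.** First, $\mathsf E_\mu\|\hat h\|^2\le\sum_jx_j/\mu'(\mathcal B)=\sum_jx_j+o(L)$.

Second, conditioning on the indicator of $\mathcal B$ gives
$$\frac12\sum_j\log(1+Ax_j)=\mathsf I_{\mu'}(\hat h;Y)\le\log2+\mathsf I_\mu(\hat h;Y)+\frac A2\,\mathsf E_{\mu'}[\|\hat h\|^2;\mathcal B^c].$$
The last term is $o(L)$ by Cauchy–Schwarz.

Third, let $\Pi_Z=\bigotimes_j\mathcal N(\gamma_jZ_j,\gamma_j)$. Since $C=\rho_j-q\omega_j^2$ and $1+\rho_jy_j=z_j$, completing the square gives
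$$U(Z)\ge\frac12\sum_j(\gamma_jZ_j^2-\log z_j)+\log\int_{\mathcal B}\exp\Big(\frac q2\sum_j\omega_j^2t_j^2\Big)\Pi_Z(dt).$$
Under $\mu'$ the $Z_j$ are independent $\mathcal N(0,\Sigma_j)$. A draw from $\Pi_Z$ then has unconditional law $\lambda'$, because $\gamma+\gamma^2\Sigma=y$ by (24). Hence the $\Pi_Z$-probability of
$$\Big\{t:\ \Big|\sum_j\omega_j^2(t_j^2-y_j)\Big|\le L^{2/3}\Big\}$$
tends to one in probability. This set lies in $\mathcal B$ for large $L$. With $\gamma\Sigma=z-1$, we obtain
$$U(Z)\ge\frac12\sum_j(z_j-1-\log z_j+q\omega_j^2y_j)-o_P(L).$$
This remains true under $\mu$, since $\mu'(\mathcal B)\to1$. By Jensen's inequality and the symmetry of $\lambda$, $U\ge-CL/(2\omega_-^2)$ everywhere. So the bound also holds in expectation, with error $o(L)$.

The right side of (37) is therefore at most
$$-\frac12\sum_j\big(\Gamma(\omega_j)+p\omega_j^2x_j+q\omega_j^2y_j\big)+o(L)\le-L\big[(1-\delta_1)\kappa-2\delta_1-o(1)\big],$$
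by (36). Choose $\delta_1$ small and then $L$ large. Since $L/n=(1+o(1))\varepsilon^{2/3}$ as $\varepsilon\to0$, Lemma 4 gives (18). ∎

### Proof of Theorem 2

Choose $p,q$ with $\Psi(p,q)+(p+q)/2\le\kappa+\delta/3$. Choose $L\ge1$ with $c_0+1+\log(140L^3)\le\delta L/3$, and take $J,\Lambda$ from Lemma 2. Fix a small $\varepsilon$ and a clock $u\in\mathcal U_\varepsilon$.

Let $\mathcal E_t$ be the roughness of $u$ on block $t$. Since $n\le L\varepsilon^{-2/3}$, any $m$ consecutive blocks satisfy
$$\sum_t\mathcal E_t\le mL+b\,\varepsilon^{-4/3}.\tag{38}$$

*False alarms.* For $s\le r$ define
$$\mathcal M_{s,r}=\frac1N\sum_{a_s}\ \sum_{i_{s+1},\dots,i_r}\ \prod_{t=s+1}^rw(i_t)\prod_{t=s}^rS^{(t)}_{a_t}e^{-q\mathcal E_t/2},\qquad a_t=a_{t-1}+i_t/N,$$
and let $\mathcal M_r=\sum_{s\le r}\mathcal M_{s,r}$. By (16), $\mathcal M_r-r$ is a supermartingale when there is no change.

Unrolling (14) and using (38) gives
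$$\max_aW_r(a)\le\log\mathcal M_r+\tfrac12qb\,\varepsilon^{-4/3}.$$
So $\mathcal M_{r^*}\ge\beta$ at the alarm block $r^*$. Optional stopping gives $\mathsf E^u_\infty[\min(r^*,r)]\ge\beta\,\mathsf P^u_\infty(r^*\le r)$. If $r^*$ is almost surely finite, letting $r\to\infty$ proves (6). Otherwise its mean is infinite.

*Delay.* Let $s$ be the first block that starts at or after $\nu$. Let $\bar u_t$ be the average of $u$ on block $t$, let $l_t$ be the integer nearest to $N\bar u_t$, and put $a_t=l_t/N$ modulo 1. For $r=s+m-1$, (14) gives
$$W_r(a_r)\ge-\log N+\sum_{t=s}^r\Big(\log S^{(t)}_{a_t}-\frac{qL}2\Big)+\sum_{t=s+1}^r\log w(l_t-l_{t-1}).\tag{39}$$
The right side is independent of the pre-change data.

By Cauchy–Schwarz, $(\bar u_t-\bar u_{t-1})^2$ is at most $2n$ times the sum of squared increments over blocks $t-1$ and $t$. With $N^2\le4n$, $n^3\varepsilon^2\le L^3$ and (1), this gives
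$$\sum_{t=s+1}^r\big(1+(l_t-l_{t-1})^2\big)\le35L^3m+32n^2b.$$
Apply $\log y\le\log(35L^3)+y/(35L^3)$ to each term, and use (17) and (38). The right side of (39) then has mean at least $mD_0-c_\varepsilon$, where
$$D_0=nI_0-L(\kappa+2\delta/3)>0$$
and $c_\varepsilon$ does not depend on $u,\nu,m,\beta$.

By (13) and Assumption 1, $|\log S_a|$ is at most $\sum_{k\le n}M(X_k)$ plus a constant. So the independent terms in (39) have uniformly bounded fourth moments, and their centered sum has fourth moment $O(m^2)$.

Fix $\eta>0$. For large $\beta$ and all $m\ge(1+\eta)\log\beta/D_0$, Markov's inequality shows that the right side of (39) is below the threshold with probability $O(m^{-2})$, uniformly in $u$ and $\nu$. Summing over $m$ and letting $\eta\downarrow0$ gives $\mathsf D_L(\tau^*)\le(1+o(1))\,n\log\beta/D_0$. For small $\varepsilon$ we have $D_0/n\ge I_0-(\kappa+\delta)\varepsilon^{2/3}$, which is (19). ∎

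### Proof of Corollary 1

Equation (20) follows from Theorems 1 and 2.

The peak-constrained class is contained in $\mathcal U_\varepsilon$, so Theorem 2 applies to it. Lemma 4 with constant paths gives $I^+\le I_0$ for this class.

If $\kappa>0$, use the priors in the proof of Theorem 1 with $\delta=\kappa/2$. Their paths have a fixed number of bounded sine coefficients, so their increments are $O(n^{-3/2})$. These are at most $c_2\varepsilon$ for some constant $c_2\ge1$. Running the construction with $\varepsilon/c_2$ in place of $\varepsilon$ gives peak-constrained clocks. Hence $I^+(\varepsilon)\le I_0-\frac\kappa2(\varepsilon/c_2)^{2/3}$ for small $\varepsilon$. ∎

### Proof of Theorem 3

Take $n=T\lfloor1/(\varepsilon T)\rfloor$, and write $G$ for the post-change density of a block.

*Lower bound on $I^-$.* Put
$$S=G\Big/\sup_vF_v\exp\Big\{-\varepsilon^{-3/2}\sum_{k=2}^n(v_k-v_{k-1})^2\Big\}.$$
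Apply (29) with constant $u$. We have $\sum_k(v_k-v_{k-1})^2\ge V(v)^2/n$ and $\varepsilon\le1/n$, so
$$-\log S\le\Phi_n(0)-nI_0+\sup_{V\ge0}\big\{\sqrt n\,\zeta(\tfrac12+2V)-\sqrt n\,V^2\big\}=\Phi_n(0)-nI_0+\sqrt n\,(\zeta/2+\zeta^2).$$
Thus $\mathsf E_G\log S\ge nI_0-c\sqrt n$.

Under $F_v$, the mean of $S$ is at most the exponential of the penalty of $v$. By (1), the penalties over $m$ consecutive blocks total at most $m\sqrt n+b\varepsilon^{-3/2}$. Run an ordinary CUSUM with block increments $\log S-\sqrt n$ and threshold $\log\beta+b\varepsilon^{-3/2}$. The two arguments in the proof of Theorem 2, with no sum over phases, give (6) and $I^-\ge I_0-(c+1)/\sqrt n$.

*Upper bound on $I^+$.* Choose $v^\circ$ at which $B>0$. There is $v^1$ within $1/4$ of $v^\circ$ such that $\log(f_{k/T+v^1}/f_{k/T+v^\circ})(X_k)$ has positive variance under $g$ for some $k$. Otherwise every score at $v^\circ$ would be almost surely constant.

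Let $v$ be a path that moves from $v^\circ$ to $v^1$ in steps of size at most $\varepsilon$, stays there for at least $n/3$ samples, and returns in the same way. Let $\lambda$ give equal mass to $v$ and to the constant path $v^\circ$. With $\mathcal L=\log(F_v/F_{v^\circ})$,
$$D(G\|F_\lambda)\le nI_0+\log2-\mathsf E_G\mathcal L^+.$$
By (27), $\mathsf E_G\mathcal L=O(1)$. The variance of $\mathcal L$ is at least a positive multiple of $n$, and its fourth central moment is $O(n^2)$. By Hölder's inequality, $\mathsf E_G\mathcal L^+$ is at least a positive multiple of $\sqrt n$ for large $n$.

All the clocks involved have increments of size at most $\varepsilon$, so Lemma 4 applies. Since $n\sim1/\varepsilon$, both bounds of the theorem follow. ∎

## References

[1] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

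[3] M. Pollak, "Optimal detection of a change in distribution," *Ann. Statist.*, vol. 13, 1985.

[4] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, 1986.

[5] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[6] T. Banerjee, P. Gurram, and G. Whipps, "Minimax-optimal algorithms for detecting changes in statistically periodic random processes," arXiv:1904.04239, 2019.

[7] T. Banerjee, P. Gurram, and G. Whipps, "A Bayesian theory of change detection in statistically periodic random processes," arXiv:1904.03530, 2019.

[8] C.-D. Fuh, "SPRT and CUSUM in hidden Markov models," *Ann. Statist.*, vol. 31, 2003.

[9] J. Unnikrishnan, V. V. Veeravalli, and S. Meyn, "Minimax robust quickest change detection," arXiv:0911.2551, 2009.

[10] Y. Oleyaeimotlagh, T. Banerjee, A. Taha, and E. John, "Quickest change detection in statistically periodic processes with unknown post-change distribution," arXiv:2303.02826, 2023.

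[11] Y. Hou, Y. Oleyaeimotlagh, R. Mishra, H. Bidkhori, and T. Banerjee, "Robust quickest change detection in non-stationary processes," arXiv:2310.09673, 2023.

[12] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni, "Searching for a trail of evidence in a maze," *Ann. Statist.*, vol. 36, 2008.

[13] S. Chatterjee and O. Zeitouni, "Thresholds for detecting an anomalous path from noisy environments," arXiv:1704.05991, 2017.

[14] P. Grünwald, R. de Heide, and W. Koolen, "Safe testing," *J. Roy. Statist. Soc. B*, vol. 86, 2024.

[15] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Probl. Inf. Transm.*, vol. 16, 1980.

[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[17] H. Sakoe and S. Chiba, "Dynamic programming algorithm optimization for spoken word recognition," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 26, 1978.

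[18] A. J. Viterbi, "Error bounds for convolutional codes and an asymptotically optimum decoding algorithm," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[19] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
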